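\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,mathrsfs,enumerate}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{res}[theorem]{Main result}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathscr F}
\newcommand{\D}{\mathscr D}
\newcommand{\Q}{\mathscr Q}
\newcommand{\mo}{\mathscr P}
\newcommand{\Wh}{\mathscr W}
\newcommand{\No}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\title[Density estimation and white noise under an arbitrary weight]{Density estimation and Gaussian white noise: the order of the Le Cam distance for an arbitrary weight}
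\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We compare a sample from a density $fg$ on a possibly infinite interval with the corresponding Gaussian white noise model. The weight $g$ is known, while $f$ ranges over a H\"older class of smoothness $\beta$ and is bounded away from zero and infinity. For every integrable $g$ and every $\beta\le1$ we determine the Le Cam distance up to constants, as an explicit sum over dyadic intervals. For doubling weights the formula also holds when $\beta>1$. If $g$ has monotone tails, the models are asymptotically equivalent if and only if $\beta>1/2$ and the tails decay superexponentially. For the Gaussian weight and $1/2<\beta\le1$, the distance has order $(\ln n)^{-\beta/2}\sqrt{\ln\ln n}$.
\end{abstract}
\maketitle

\section{Introduction}
If two statistical models are close in the Le Cam distance $\Delta$, a decision problem with bounded loss may be solved in whichever of them is more convenient. One would therefore like to know exactly when a given model can be exchanged for a Gaussian one, and at what cost. We study these questions for density estimation on the line. General references are \cite{lecam,torg}, and the facts we use are collected in the Appendix.

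Nussbaum \cite{N96} proved that density estimation on $[0,1]$ is asymptotically equivalent to white noise for densities that are bounded away from zero and have H\"older smoothness $\beta>1/2$. Brown and Zhang \cite{BZ} showed that $1/2$ cannot be included. Constructive approaches are due to Carter \cite{carter} and to Brown, Carter, Low and Zhang \cite{BCLZ}. Ray and Schmidt-Hieber \cite{RS18} found the order of the distance on $[0,1]$ for $1/2<\beta\le1$.

Our starting point is the extension proposed by Mariucci \cite{M15}. Let $g$ be a known integrable weight on an interval $I\subseteq\R$ and let $\F$ be a class of functions $f$ such that $fg$ is a probability density. Denote by $\mo_n^g$ the model in which one observes $n$ independent variables with density $fg$, and by $\Wh_n^g$ the one in which one observes
$$dY_t=\sqrt{f(t)g(t)}\,dt+\frac{dW_t}{2\sqrt n},\qquad t\in I.$$
The weight may vanish, jump or be unbounded, and $I$ may be infinite. The main theorem of \cite{M15} bounds
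$$\Delta_n:=\Delta(\mo_n^g,\Wh_n^g)$$
from above by interpolation errors of $f$. It gives a sufficient condition for equivalence, but it does not identify the weights for which equivalence holds, nor the size of $\Delta_n$.

The purpose of this paper is to provide this information. Call a dyadic interval \emph{balanced} if it has positive mass under $\nu_0(dx)=g(x)dx$ and neither of its two neighbours is more than eight times as heavy. The following is made precise in Theorem \ref{main} and Corollary \ref{fixed}.

\begin{res}
Let $g$ be any probability density and let $\F$ be a H\"older class of smoothness $\beta\le1$, as defined in Section \ref{par}. Then, for $n$ large,
$$\Delta_n^2\asymp1\wedge\sum_Q|Q|^{2\beta}\big(1\wedge n\nu_0(Q)\big),$$
where $Q$ runs over the balanced dyadic intervals with $|Q|\le1$ and $n\nu_0(Q)|Q|^{2\beta}\le1$.
\end{res}

We deduce a criterion on the tails of $g$ that is valid at every smoothness (Corollary \ref{tails}). For instance, equivalence holds for the Gaussian weight as soon as $\beta>1/2$, and it fails at every $\beta$ for the exponential and Cauchy weights.

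For the upper bound we transform counts into Gaussian variables along a family of binary trees, as in \cite{BCLZ}. The main difficulty is to find trees suited to an arbitrary $g$. We grow them from certain balanced intervals, and we share out the space between these intervals by repeatedly removing a quarter of its mass from the end where that quarter is shorter. The lower bound exploits the fact that a binary Gaussian experiment is symmetric in its two hypotheses, whereas a Poisson one need not be.

Section \ref{par} describes the parameter spaces. Section \ref{results} states the results and compares them with earlier work. The proofs are in Section \ref{proofs}.

\section{The parameter space}\label{par}
Multiplying $g$ and dividing $f$ by the same constant, we may assume that $\nu_0$ is a probability measure. We set $g=0$ outside $I$. All our classes consist of functions on $I$ with $\int f\,d\nu_0=1$ and satisfy:
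\begin{enumerate}[(H1)]
\item $\kappa\le f\le M$ on $I$ for all $f\in\F$, where $0<\kappa<1<M$.
\end{enumerate}
Given $\beta,K>0$, let $k=\lceil\beta\rceil-1$. The H\"older class $\F^\beta$ is the set of all such functions with
$$|f^{(i)}|\le K\quad(1\le i\le k),\qquad|f^{(k)}(x)-f^{(k)}(y)|\le K|x-y|^{\beta-k}\quad(x,y\in I).$$

A \emph{dyadic interval} is a set $Q=(j2^{-i},(j+1)2^{-i}]$ with integers $j$ and $i\ge0$. Its neighbours are $Q^\pm=Q\pm|Q|$, and $aQ$ is the interval with the same centre and length $a|Q|$. Thus $Q$ is balanced if $\nu_0(Q)>0$ and $\nu_0(Q^\pm)\le8\nu_0(Q)$. Put
$$\lambda_Q=n\nu_0(Q),\qquad e(Q)=\lambda_Q|Q|^{2\beta},\qquad w_Q=|Q|^{2\beta}(1\wedge\lambda_Q),$$
and define
\begin{equation}\label{Sn}
\D_n=\{Q\text{ balanced}:e(Q)\le1\},\qquad S_n=\sum_{Q\in\D_n}w_Q.
\end{equation}
The sum is finite, since the $\lambda_Q$ of each length add up to $n$.

We also recall two quantities from \cite{M15}. Cut $I$ into consecutive intervals $J_1,\dots,J_m$ of $\nu_0$-mass $1/m$ and fix points $x_j^*\in J_j$. (They are the barycentres in \cite{M15}; any choice is allowed here.) Let $\theta_j$ and $\tau_j$ be the $\nu_0$-averages of $f$ and $\sqrt f$ on $J_j$. Let $\hat f_m$ interpolate the points $(x_j^*,\theta_j)$ linearly and be constant on either side of $[x_1^*,x_m^*]$. Then
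$$H_m^2(f)=\int\Big(\sqrt f-\sqrt{\hat f_m}\Big)^2d\nu_0,\qquad B_m^2(f)=\frac1m\sum_{j=1}^m\big(\tau_j-\sqrt{\theta_j}\big)^2.$$

\section{Main results and discussion}\label{results}
Our main theorem is nonasymptotic and uniform in the weight.

\begin{theorem}\label{main}
Let $\F=\F^\beta$ with $1/2<\beta\le1$. There are $c,C>0$, depending only on $\beta,K,\kappa,M$, such that for every $I$, every $g$ and every $n\ge1$,
$$c\,(1\wedge S_n)-\frac1n\le\Delta_n^2\le C\,(1\wedge S_n).$$
The lower bound holds for all $\beta>1/2$.
\end{theorem}

The same method gives two complements. The first concerns an arbitrary class and contains the main theorem of \cite{M15}. The second concerns higher smoothness.

\begin{theorem}\label{general}
If $\F$ satisfies (H1), then for all $m,n\ge1$,
$$\Delta_n\le C_{\kappa,M}\Big(\sqrt n\sup_{f\in\F}\big(H_m(f)+B_m(f)\big)+\frac m{\sqrt n}\Big).$$
\end{theorem}

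\begin{theorem}\label{doubling}
Let $I=[0,1]$ and let $g$ be doubling, that is, $\nu_0(3J)\le D\nu_0(J)$ for all intervals $J\subset I$. Then Theorem \ref{main} holds for every $\beta>1/2$, with $C$ depending also on $D$.
\end{theorem}

In the three corollaries below $\F=\F^\beta$, the weight is fixed, $n$ is large, and constants may depend on $g$.

\begin{corollary}\label{fixed}
For every $g$ and $\beta>0$ we have $\Delta_n^2\gtrsim1\wedge n^{-(2\beta-1)/(2\beta+1)}$. If $\beta\le1$, or if $g$ is doubling on $I=[0,1]$, then $\Delta_n^2\asymp1\wedge S_n$. In these cases the models are asymptotically equivalent if and only if $S_n\to0$.
\end{corollary}

\begin{corollary}\label{tails}
Let $\beta>0$ and let $g$ be monotone near $+\infty$ and near $-\infty$. Then $\Delta_n\to0$ if and only if $\beta>1/2$ and, with the convention $0/0=0$,
\begin{equation}\label{T}
\lim_{x\to\infty}\frac{\nu_0((x+t,\infty))}{\nu_0((x,\infty))}=\lim_{x\to\infty}\frac{\nu_0((-\infty,-x-t))}{\nu_0((-\infty,-x))}=0\quad\text{for all }t>0.\tag{T}
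\end{equation}
Both conditions are necessary even without monotonicity. In particular, if $I$ is bounded and $\beta>1/2$, equivalence holds for every $g$.
\end{corollary}

\begin{corollary}\label{examples}
\begin{enumerate}[(a)]
\item If $g(x)\propto e^{-|x|^p}$ on $\R$, with $p>1$, and $1/2<\beta\le1$, then
$$\Delta_n\asymp(\ln n)^{-\beta(p-1)/p}\sqrt{\ln\ln n}.$$
\item If $g(x)\propto x^\alpha$ on $[0,1]$, with $\alpha>-1$, and $\beta>1/2$, then, writing $\alpha_*=\frac{2\beta+1}{2\beta-1}$,
$$\Delta_n^2\asymp\begin{cases}n^{-(2\beta-1)/(2\beta+1)}&\text{if }\alpha<\alpha_*,\\ n^{-(2\beta-1)/(2\beta+1)}\ln n&\text{if }\alpha=\alpha_*,\\ n^{-2\beta/(2\beta+1+\alpha)}&\text{if }\alpha>\alpha_*.\end{cases}$$
\end{enumerate}
\end{corollary}

\subsection{Existing literature and discussion}
Three papers are particularly close to ours.
\begin{itemize}
\item \emph{Asymptotic equivalence for density estimation and Gaussian white noise: an extension}, \cite{M15}.

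Mariucci's bound is that of Theorem \ref{general} with an additional interpolation error $A_m(f)$ for $\sqrt f$, and with $m\ln m$ in place of $m$. The logarithm comes from Carter's multinomial inequality \cite{carter}, where it is known to be unnecessary; see Ouimet \cite{ouimet}. Theorem \ref{general} is thus a modest gain. The substantial one is that Theorem \ref{main} is two-sided for every weight, so that a sufficient condition is replaced by a necessary and sufficient one. For comparison, the explicit bound in \cite{M15}, which requires $\beta>1$, gives $n^{-1/10}$ up to logarithms for the uniform weight. The true order is already $n^{-1/6}$ at $\beta=1$.

\item \emph{Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift}, \cite{BCLZ}.

Brown, Carter, Low and Zhang treat densities bounded below on $[0,1]$. They apply a square root to the counts at a coarse dyadic level and symmetric binomial quantile transforms at the finer levels, in the spirit of \cite{KMT}. Proposition \ref{forest} extends their Theorem 3 to arbitrary trees, using unbalanced Haar functions \cite{GS}. Its constant does not deteriorate when a split is very uneven.

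\item \emph{The Le Cam distance between density estimation, Poisson processes and Gaussian white noise}, \cite{RS18}.

Ray and Schmidt-Hieber consider sufficiently rich sets of $\beta$-H\"older densities $h$ on $[0,1]$, with $1/2<\beta\le1$ and $\inf h\gg n^{-\beta/(\beta+1)}\ln^8n$. They show that the squared distance has order
$$1\wedge n^{\frac{1-2\beta}{2\beta+1}}\sup_h\int_0^1h^{-\frac{2\beta+3}{2\beta+1}}.$$
They prove nonequivalence for smaller densities in \cite{RS19}. Their smoothness condition bears on $h$ and ours on $h/g$, so neither result contains the other; the two agree for the uniform weight. Their upper bound does not cover zeros, jumps, poles or unbounded supports. From \cite{BZ,RS18} we borrow the idea of comparing Bayes risks for many simultaneous tests, and from \cite{RS18} the use of nonuniform priors in these tests.
\end{itemize}

Adding points drawn from an estimate, in Lemma \ref{poisson}, follows Low and Zhou \cite{LZ}, and the sample splitting in Lemma \ref{local} follows \cite{N96}. Working with those cubes on which a general measure happens to be doubling is a familiar device in harmonic analysis; see \cite{tolsa}.

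Two limitations should be noted. When $\beta>1$ and $g$ is not doubling, we do not determine the order of $\Delta_n$: we have the lower bound of Theorem \ref{main} and the upper bound for $\F^1\supset\F^\beta$. Also, our kernels between the Poisson and Gaussian models are explicit, but the passage to a fixed sample size is not.

\section{Proofs}\label{proofs}
Unless stated otherwise, constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\beta,K,\kappa,M$. We write $\|\cdot\|$ for the norm of $L_2(\nu_0)$ and $\Phi$ for the standard normal distribution function.

Let $\mu$ be a finite measure with Lebesgue density $\mu'$ and let $\rho\ge0$. We denote by $\rho_J$ the $\mu$-average of $\rho$ on $J$, by $P^\mu_\rho$ the law of the Poisson process with intensity measure $\rho\,d\mu$, and by $G^\mu_\rho$ the law of $dY=2\sqrt{\rho\mu'}\,dt+dW$. After rescaling, $\Wh_\lambda^g=\{G_f^{\lambda\nu_0}:f\in\F\}$. We set $\Pi_\lambda=\{P_f^{\lambda\nu_0}:f\in\F\}$.

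\subsection{Proof of Theorem \ref{main}: the upper bound}
There are five steps. The first two do not use smoothness.

\medskip
Step 1. We pass to the Poisson model.

\begin{lemma}\label{poisson}
Under (H1), for any estimator $\tilde f\ge0$ in $\Pi_{n/2}$,
$$\Delta(\mo_n^g,\Pi_n)\lesssim n^{-1/2}+\sup_{f\in\F}\E_f\|\tilde f-f\|.$$
\end{lemma}
\begin{proof}
We may assume that $n$ exceeds an absolute constant. Let $n_\pm=n\pm\sqrt n$ and let $N,N_\pm$ be Poisson variables with means $n,n_\pm$. Fix a decision problem as in Property \ref{bayes}. Let $r(k)$ be its Bayes risk with $k$ observations, so that $d_k=r(k)-r(k+1)\ge0$. The number of points in $\Pi_\lambda$ is ancillary, so the Bayes risk $\bar r(\lambda)$ of that model is the Poisson average of $r$. Hence
\begin{align*}
\bar r(n)-r(n)&=\sum_{k<n}d_k\Pb(N\le k)-\sum_{k\ge n}d_k\Pb(N>k),\\
\bar r(n_-)-\bar r(n_+)&=\sum_kd_k\big(\Pb(N_-\le k)-\Pb(N_+\le k)\big).
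\end{align*}
By the monotone likelihood ratio property, $\Pb(N_+>k)/\Pb(N>k)$ increases with $k$. Its value at $k=n$ tends to $2\Phi(1)>3/2$, so it is at least $3/2$ for all $k\ge n$. Likewise $\Pb(N_-\le k)\ge\frac32\Pb(N\le k)$ for $k<n$. Comparing the sums term by term, we get $|\bar r(n)-r(n)|\le2(\bar r(n_-)-\bar r(n_+))$. Therefore
$$\Delta(\mo_n^g,\Pi_n)\le2\,\delta(\Pi_{n_-},\Pi_{n_+}).$$

Thin $\Pi_{n_-}$ into independent parts $\Pi_{n/2}$ and $\Pi_{n_--n/2}$. Compute $\tilde f$ from the first part, and add to the second a Poisson process with intensity $2\sqrt n\tilde f\,d\nu_0$. Given the first part, the new intensity differs from $(n_+-n/2)f\ge n\kappa/2$ by $2\sqrt n(\tilde f-f)$. By Fact \ref{hell} this costs at most $C\|\tilde f-f\|$ in total variation. Superposing the two parts finishes the proof.
\end{proof}

Step 2. We compare $P^\mu_\rho$ and $G^\mu_\rho$ along trees. A \emph{forest} is obtained from finitely many disjoint sets $T$ of positive mass, the \emph{roots}, by finitely many successive splits of a set $J$ into two parts $J',J''$. A split with a $\mu$-null part is omitted. The sets that are split are the \emph{nodes}, and the final sets are the \emph{leaves}. For a node put
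$$s_J=\frac{\mu(J')\mu(J'')}{\mu(J)}\le\mu(J')\wedge\mu(J''),\qquad\delta_J=\rho_{J'}-\rho_{J''}.$$
Let $\rho_*$ equal the average of $\rho$ on each leaf, and $1$ outside the roots. Define
$$R(\rho)=\sum_T\Big(\frac1{\mu(T)}+\int_T(\rho-\rho_T)^4d\mu\Big)+\sum_{J\text{ node}}(1\wedge s_J)\delta_J^2(1+s_J\delta_J^2)^2+\int(\rho-\rho_*)^2d\mu.$$

\begin{proposition}\label{forest}
There are Markov kernels $K_1,K_2$, depending only on $\mu$ and the forest, such that for every $A\ge1$ and every $\rho$ with values in $[1/A,A]$,
$$\|K_1P^\mu_\rho-G^\mu_\rho\|_{TV}+\|K_2G^\mu_\rho-P^\mu_\rho\|_{TV}\le C_A\sqrt{R(\rho)}.$$
\end{proposition}
\begin{proof}
In this proof constants depend on $A$ only. By Fact \ref{hell} and Jensen's inequality we may assume $\rho=\rho_*$. For such functions the counts in the leaves are sufficient in the Poisson model. In the Gaussian model a sufficient statistic is the vector of the $\int\chi\sqrt{\mu'}\,dY$, where $\chi$ runs over the $L_2(\mu)$-orthonormal system
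$$\frac{\I_T}{\sqrt{\mu(T)}},\qquad\sqrt{s_J}\Big(\frac{\I_{J'}}{\mu(J')}-\frac{\I_{J''}}{\mu(J'')}\Big).$$
On $T$ we have $2\sqrt\rho=(\rho+\rho_T)/\sqrt{\rho_T}+O((\rho-\rho_T)^2)$. So the law of this vector is within $C\sqrt{R(\rho)}$ of the law $\Gamma$ of independent normal variables with variance one and means
$$2\sqrt{\rho_T\mu(T)},\qquad\sqrt{s_J}\,\delta_J/\sqrt{\rho_T}\quad(J\subset T).$$

Write $N_J$ for the Poisson count in $J$. Transform each $N_T$ into $Z_T$ as in Theorem \ref{root}. At a node let $p=1-q=\mu(J')/\mu(J)$. Given $N_J$, the count $N_{J'}$ is binomial with odds $e^tp/q$, where $t=\ln(\rho_{J'}/\rho_{J''})$. Transform it into $Z_J$ as in Lemma \ref{binomial}, with $N=N_J$. All randomizations are independent. These transformations do not involve $\rho$, and the counts can be recovered from $Z=(Z_T,Z_J)$ by descending the trees. It therefore suffices to show that the law of $Z$ is within $C\sqrt{R(\rho)}$ of $\Gamma$.

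We apply Fact \ref{chain}, listing the $Z_T$ first and every node before its children. By Theorem \ref{root} a root contributes $O(1/\mu(T))$. Consider a node $J\subset T$ and write $s=s_J$, $\delta=\delta_J$, $\sigma^2=N_Jpq$. We have $|t|\asymp|\delta|\lesssim1$, $\E\sigma^2=\rho_Js$ and $\E\sigma^4\lesssim s+s^2$. The bound of Lemma \ref{binomial} thus has expectation at most a constant times
$$t^2\big(1\wedge s+t^4(s+s^2)\big)\lesssim(1\wedge s)\delta^2(1+s\delta^2)^2.$$
It remains to compare the means $t\sigma$ and $\sqrt s\,\delta/\sqrt{\rho_T}$. A Poisson variable $N$ satisfies $\E(\sqrt N-\sqrt{\E N})^2\le1\wedge2\E N$. Moreover $t=\delta/\xi$ for some $\xi$ between $\rho_{J'}$ and $\rho_{J''}$. Hence
$$\E\big(t\sigma-\sqrt s\,\delta/\sqrt{\rho_T}\big)^2\lesssim(1\wedge s)\delta^2+s\delta^2\big(\delta^2+(\rho_J-\rho_T)^2\big).$$
To sum the last term, let $y=\rho_J-\rho_T$, and let $z$ equal $\rho_{J'}-\rho_J$ on $J'$ and $\rho_{J''}-\rho_J$ on $J''$. Then $\int_Jz\,d\mu=0$, $\int_Jz^2d\mu=s\delta^2$ and $\int_Jz^4d\mu\ge s\delta^4/4$. Since $6y^2+4yz+z^2\ge(y^2+z^2)/4$,
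$$\int_J\big((y+z)^4-y^4\big)d\mu\ge\tfrac1{16}\,s\delta^2(y^2+\delta^2).$$
Over the nodes in $T$ the left-hand sides telescope to $\int_T(\rho-\rho_T)^4d\mu$.
\end{proof}

Step 3. We choose the intervals from which the trees will grow. From now on $\mu=n\nu_0$ and $1/2<\beta\le1$. We may assume $S_n\le1$, and we extend each $f$ continuously to $\R$ by constants.

Call $Q\in\D_n$ \emph{critical} if $e(Q)\ge1/8$. The maximal critical intervals are the \emph{cores}. They are disjoint and have $\lambda_Q\ge1/8$, so there are finitely many. The components of the complement of their union are the \emph{gaps}. We claim that, for dyadic $Q$,
\begin{equation}\label{ingap}
e(Q)\le1\quad\text{whenever $5Q$ is contained in a gap.}
\end{equation}
Indeed, start from an interval with $e(Q)>1$ and move as follows. If the current interval has $e>1$, go to its heavier half. If it has $e\le1$ and is not balanced, go to the heavier half of its heavier neighbour. Taking the heavier half divides $e$ by at most $2^{1+2\beta}\le8$, so $e\ge1/8$ throughout. The length is halved at each move, and $e$ is at most $n$ times the length to the power $2\beta$. So the walk stops. It does so at a critical interval contained in $5Q$, which proves \eqref{ingap}.

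We shall also use the inequality
\begin{equation}\label{unbal}
\lambda_Q\le\tfrac18(\lambda_{Q^-}+\lambda_{Q^+})\quad\text{if $Q$ is not balanced.}
\end{equation}
For a gap $G$ let $d_G$ be the distance to its complement. Then
\begin{equation}\label{weak}
\mu\{d_G\ge r\}\lesssim r^{-2\beta},\qquad0<r\le1.
\end{equation}
To see this, note that for $s=2^{-i}\le1/2$ the set $\{s\le d_G<2s\}$ meets at most $18$ dyadic intervals of length $s/8$. By \eqref{ingap} its mass is $O(s^{-2\beta})$. Next let $\Sigma$ be the total mass of the dyadic intervals of length $1/8$ that meet the interval $\{d_G\ge1\}$. They, and the at most two others adjacent to them, satisfy \eqref{ingap}, so that $\lambda_Q\le64$. The balanced ones belong to $\D_n$ and have $\lambda_Q\lesssim w_Q$. By \eqref{unbal}, $\Sigma\le CS_n+(\Sigma+128)/4$. Thus $\Sigma\lesssim1$, and \eqref{weak} follows.

If there is no core, the last argument with $G=\R$ gives $n\le CS_n+n/4$. Then $S_n\gtrsim1$ and the upper bound is trivial. We assume henceforth that there is a core.

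\medskip
Step 4. We share out the gaps. Let $G=G_0$ be a gap of positive mass. Given the interval $G_k$, of mass $\mu_k=(3/4)^k\mu(G)$, cut it into three consecutive intervals of masses $\mu_k/4$, $\mu_k/2$, $\mu_k/4$. Let the \emph{layer} $L_k$ be the shorter of the two outer ones. It is bounded, since $G\ne\R$. Put $G_{k+1}=G_k\setminus L_k$ and $h_k=1\wedge|L_k|$. We claim that
\begin{equation}\label{peel}
\mu_kh_k^{2\beta}\lesssim1,\qquad\sum_G\sum_{k\ge0}(1\wedge\mu_k)h_k^{2\beta}\lesssim S_n.
\end{equation}
The middle part of $G_k$ is at distance at least $h_k$ from the complement of $G_k$. So the first bound follows from \eqref{weak}.

For the second, take the dyadic length in $(h_k/8,h_k/4]$ and consider the dyadic intervals $Q$ of that length which meet the middle part. They satisfy $5Q\subset G_k$ and have total mass at least $\mu_k/2$. By \eqref{unbal}, those that are not balanced have total mass at most $\mu_k/4$. Those contained in $G_{k+8}$ have total mass at most $(3/4)^8\mu_k\le\mu_k/8$. The others form a family $\Q_k$ of total mass at least $\mu_k/8$, and $\Q_k\subset\D_n$ by \eqref{ingap}. As $x\mapsto1\wedge x$ is subadditive,
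$$\sum_{Q\in\Q_k}w_Q\gtrsim(1\wedge\mu_k)h_k^{2\beta}.$$
A member of $\Q_k$ is contained in $G_k$ but not in $G_{k+8}$. Each interval is therefore used for at most one gap and eight values of $k$. This proves \eqref{peel}.

Set $a_k=\sum_{i\ge k}(3/4)^{i-k}h_i^\beta$. For $i\ge k$ we have $\mu_k=(4/3)^{i-k}\mu_i$ and $1\wedge\mu_k\le(4/3)^{i-k}(1\wedge\mu_i)$. Young's inequality for convolution with the sequence $(3/4)^{j/2}$ then gives
\begin{equation}\label{ak}
\mu_ka_k^2\lesssim1,\qquad\sum_G\sum_k(1\wedge\mu_k)a_k^2\lesssim S_n.
\end{equation}
The same inequality in $\ell_4$, with the sequence $(3/4)^{j/4}$, gives
\begin{equation}\label{four}
\sum_G\sum_k\mu_k\Big(\sum_{i\le k}h_i^\beta\Big)^4\lesssim\sum_G\sum_k\mu_kh_k^{4\beta}\lesssim S_n,
\end{equation}
where we used $\mu_kh_k^{2\beta}\lesssim1\wedge\mu_k$.

\medskip
Step 5. We build the forest and bound $R(f)$. Fix a large integer $k_*$ and keep only the layers with $k<k_*$. Let $U_k$ be the union of $L_k$ and the later layers taken from the same end of the gap. It is an interval, and $\mu_k/4\le\mu(U_k)\le\mu_k$. For a core $Q$, let $U^-$ and $U^+$ be the unions of the layers taken from the gap ends adjacent to $Q$ on its left and right. Each is empty or of the form $U_k$. The roots are the sets $T=U^-\cup Q\cup U^+$, and they are split as follows.
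\begin{enumerate}[(i)]
\item Separate $U^+$ from $U^-\cup Q$, and then $U^-$ from $Q$.
\item Split each $U_k$ with more than one layer into $L_k$ and the rest, which is a set $U_{k'}$ with $k'>k$.
\item Bisect each core, and each layer of length at most $1$, by length for $k_*$ generations. Longer layers are leaves.
\end{enumerate}

The oscillation of $f$ on $L_k$ is $O(h_k^\beta)$. Let $x_k$ be the endpoint of $U_k$ nearest to its core. On a layer $L_j\subset U_k$ we have $|f-f(x_k)|\lesssim\sum_{i=k}^jh_i^\beta$, and $\mu(L_j)/\mu(U_k)\le(3/4)^{j-k}$. Hence
\begin{equation}\label{mean}
|f_{U_k}-f(x_k)|\lesssim a_k.
\end{equation}

\emph{Roots.} Let $\ell=|Q|$. Since $Q$ is critical, $1/\mu(T)\le1/\lambda_Q\asymp\ell^{2\beta}\asymp w_Q$. Also $\mu(T)\lesssim\ell^{-2\beta}$. Indeed, let $U^\pm=U_k$. If $h_k\ge\ell$, then $\mu_k\lesssim\ell^{-2\beta}$ by \eqref{peel}. Otherwise $L_k\subset Q^\pm$, and so $\mu_k\le32\lambda_Q$. For a point $x_Q\in Q$ we have $\int_T(f-f_T)^4d\mu\le16\int_T(f-f(x_Q))^4d\mu$. With \eqref{four} this yields
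\begin{equation}\label{roots}
\sum_T\Big(\frac1{\mu(T)}+\int_T(f-f_T)^4d\mu\Big)\lesssim S_n.
\end{equation}

\emph{Splits of type (i).} Write $\mu^\pm,a^\pm$ for the values of $\mu_k,a_k$ attached to $U^\pm$, taken to be zero if the set is empty. By \eqref{mean} and \eqref{ak},
$$|f_{U^-\cup Q}-f(x_Q)|\lesssim\ell^\beta+a^-\Big(1\wedge\frac{\mu^-}{\lambda_Q}\Big)\le\ell^\beta+a^-\sqrt{\mu^-/\lambda_Q}\lesssim\ell^\beta.$$
So the split that removes $U^\pm$ has $|\delta_J|\lesssim\ell^\beta+a^\pm$ and $s_J\le\mu^\pm\wedge\mu(T)$.

\emph{Splits of type (ii).} Here $|\delta_J|\lesssim h_k^\beta+a_{k'}$ and $s_J\le\mu_{k'}\le\mu_k$.

\emph{Splits of type (iii).} In a core or layer $L$, generation $i$ has at most $2^i$ nodes, with $|\delta_J|\lesssim(2^{-i}|L|)^\beta$ and $s_J\le\mu(L)$. As $2\beta>1$, the sum of $(1\wedge s_J)\delta_J^2$ over all generations is $O((1\wedge\mu(L))|L|^{2\beta})$.

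By \eqref{peel} and \eqref{ak}, in all three cases $s_J\delta_J^2\lesssim1$, and altogether $\sum_J(1\wedge s_J)\delta_J^2\lesssim S_n$.

\emph{Leaves.} A layer longer than $1$ contributes $O(\mu_k)=O((1\wedge\mu_k)h_k^{2\beta})$ to $\int(f-f_*)^2d\mu$. The other leaves and the complement of the roots contribute $O(n2^{-2\beta k_*}+n(3/4)^{k_*})$.

For $k_*$ large we conclude that $\sup_fR(f)\lesssim S_n$, so $\Delta(\Pi_n,\Wh_n^g)^2\lesssim S_n$ by Proposition \ref{forest}. Finally apply Lemma \ref{poisson} to the histogram equal to $2N_T/\mu(T)$ on each root and to $1$ elsewhere. Using $z^2/n\le z^4+n^{-2}$, $1/n\le1/\mu(T)$ and \eqref{roots},
$$\frac1n+\E_f\|\tilde f-f\|^2\lesssim\sum_T\Big(\frac1n+\frac1n\int_T(f-f_T)^2d\mu\Big)+(3/4)^{k_*}\lesssim S_n.$$
This proves the upper bound.\qed

\subsection{Proof of Theorem \ref{main}: the lower bound}
Again $\mu=n\nu_0$. The first three steps are valid for all $\beta>0$. For two binary experiments, let $\gamma$ denote the largest absolute difference, over all priors, between their minimal error probabilities. We write $\gamma(\psi)$ for this quantity when the experiments are $(P_1^\mu,P^\mu_{1+\psi})$ and $(G_1^\mu,G^\mu_{1+\psi})$.

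\medskip
Step 1. We treat a single perturbation.

\begin{lemma}\label{binary}
There are absolute constants $\lambda_0,a_0,c\in(0,1/2)$ with the following property. Suppose that $|\psi|\le a\le a_0$, $0<\lambda a^2\le1$, and
\begin{equation}\label{skew}
\int|\psi|\,d\mu\le34\lambda a,\qquad\int\psi^3d\mu\ge\lambda a^3/2.
\end{equation}
Then $\gamma(\psi)\ge ca\sqrt\lambda$ if $\lambda\le\lambda_0$, and $\gamma(\psi)\ge ca$ if $\lambda>\lambda_0$.
\end{lemma}
\begin{proof}
Put $\sigma=a\sqrt\lambda\le1$. The two Poisson laws are at total variation distance at most $34\lambda a$. Since $\int\psi^2d\mu\ge\sigma^2/2$, the two Gaussian laws are at distance at least a constant times $\sigma$. The uniform prior gives the first claim for $\lambda_0$ small.

Let $\lambda>\lambda_0$. For a pair of equivalent laws with densities $p_0,p_1$ and log-likelihood ratio $\Lambda=\ln(p_1/p_0)$, set
$$b(t)=\int\min(e^{t/2}p_0,e^{-t/2}p_1)=\int\sqrt{p_0p_1}\,e^{-|t-\Lambda|/2}.$$
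Then $b(t)/(2\cosh(t/2))$ is a minimal error probability. So the functions $b_P,b_G$ of our two experiments satisfy $|b_G-b_P|\le2\gamma(\psi)\cosh(t/2)$. Furthermore
$$\int e^{iyt}b(t)\,dt=\frac{\E_0e^{(1/2+iy)\Lambda}}{y^2+1/4}.$$
The function $b_G$ is even. In the Poisson case, with $u=\ln(1+\psi)$, the exponential formula gives $\E_0e^{(1/2+iy)\Lambda}=e^{-A(y)-iB(y)}$, where
$$A(y)=\int e^{u/2}\big(\cosh\tfrac u2-\cos yu\big)d\mu,\qquad B(y)=\int e^{u/2}\big(2y\sinh\tfrac u2-\sin yu\big)d\mu.$$
Consequently
$$\Xi(y):=\int\sin(yt)\,(b_G-b_P)(t)\,dt=\frac{e^{-A(y)}\sin B(y)}{y^2+1/4}.$$
For $y>0$, Taylor's formula gives $0\le A(y)\le C(1+y^2)\sigma^2$, $|B(y)|\le Cy(y^2+\frac14)\lambda a^3$, and
$$B(y)=y\big(y^2+\tfrac14\big)\Big(\tfrac16\int\psi^3d\mu+O\big(\lambda a^3(a+y^2a^2)\big)\Big).$$
If $y\le c_1/\sigma$, then $ya\le c_1/\sqrt{\lambda_0}$. So for $a_0$ and $c_1$ small we have, in this range, $A(y)\lesssim1$ and $y(y^2+\frac14)\lambda a^3\lesssim B(y)\le1$. Thus $\Xi(y)\gtrsim y\lambda a^3$ for $0<y\le c_1/\sigma$, while $|\Xi(y)|\lesssim y\lambda a^3$ for all $y>0$. Take $Y=c_2/\sigma$, with $c_2/c_1$ a small constant. It follows that
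$$\lambda a^3Y^3\lesssim\int_0^\infty\Xi(y)\,ye^{-y^2/(2Y^2)}dy=\sqrt{\frac\pi2}\,Y^3\int te^{-Y^2t^2/2}(b_G-b_P)(t)\,dt\lesssim Y\gamma(\psi),$$
where the last inequality uses $Y\ge c_2$. Since $\lambda a^3Y^2=c_2^2a$, the proof is complete.
\end{proof}

Step 2. The discrepancies of independent components add up in squares.

\begin{lemma}\label{product}
Let $\gamma_i$ be the value of $\gamma$ for binary experiments $\mathscr E_i,\mathscr E_i'$, $1\le i\le N$. Then the product experiments, indexed by $\theta\in\{0,1\}^N$, satisfy $\Delta(\bigotimes\mathscr E_i,\bigotimes\mathscr E_i')^2\ge c\,(1\wedge\sum\gamma_i^2)$ with an absolute $c>0$.
\end{lemma}
\begin{proof}
Choose priors that attain the $\gamma_i$. Up to exchanging the two products, there is a set of indices carrying half of $\sum\gamma_i^2$ on which the minimal error probabilities are $b_i$ in $\mathscr E_i$ and $b_i+\gamma_i$ in $\mathscr E_i'$. Keep these indices and fix the other $\theta_i$ at $0$. Let $|\gamma|$ be the Euclidean norm of the remaining $\gamma_i$, which we may assume positive, and let $v_i=\gamma_i/|\gamma|$. Use the product prior and the loss
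$$\Psi\Big(\sum_iv_i\big(\I\{\hat\theta_i\ne\theta_i\}-b_i\big)\Big),\qquad\Psi(x)=0\vee\Big(\frac{x+4}8\wedge1\Big).$$
The posterior is a product and $\Psi$ is nondecreasing, so the coordinatewise Bayes tests are optimal. The two Bayes risks are therefore $r(0)$ and $r(1)$, where $r(s)=\E\Psi(\sum v_i(X_i-b_i))$ and the $X_i$ are independent Bernoulli variables with means $b_i+s\gamma_i$.

The function $r$ is nondecreasing. Let $s\le1\wedge|\gamma|^{-1}$. If one $X_i$ is set to $0$, the argument of $\Psi$ has mean in $[-1,1]$ and variance at most $1/4$. It lies in $[-2,2]$ with probability at least $3/4$, and on that event switching $X_i$ to $1$ raises $\Psi$ by $v_i/8$. Hence $r'(s)\ge\frac3{32}|\gamma|$, and $r(1)-r(0)\ge\frac3{32}(1\wedge|\gamma|)$. Property \ref{bayes} concludes.
\end{proof}

Step 3. We place such a product inside $\F^\beta$. The constraint $\int f\,d\nu_0=1$ requires some care.

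\begin{lemma}\label{disjoint}
Let $\beta>0$. If $\Q\subset\D_n$ is finite and the intervals $2Q$, $Q\in\Q$, have disjoint interiors, then $\Delta_n^2+1/n\gtrsim1\wedge\sum_{Q\in\Q}w_Q$.
\end{lemma}
\begin{proof}
Let $\eta>0$ be a small constant, to be chosen last. We may assume $n\ge1/\eta$. Fewer than $1/\eta$ members of $\Q$ have $\nu_0(Q)>\eta$, and each of these has $w_Q\le1/\lambda_Q\le1/(\eta n)$. They may thus be discarded. Since $w_Q\le1$, we may also assume that $W=\sum_\Q w_Q\le2$.

By translating and dilating one smooth function, choose $\varphi_Q$ with $\I_Q\le\varphi_Q\le1$ and support in the interior of $2Q$. As $Q$ is balanced,
$$\lambda_Q\le\int\varphi_Q^3d\mu\le\int\varphi_Qd\mu\le17\lambda_Q.$$
Put $a_Q=\eps|Q|^\beta$, where $\eps\le a_0$ is a small constant. Call $Q$ \emph{light} if $\lambda_Q\le\lambda_0$. For each length, arrange the other intervals of that length in groups of $101$, with at most $100$ left over. We now construct functions $\psi_i$ with disjoint supports, each attached to an interval $Q_i$. One of three cases occurs.
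\begin{enumerate}[(a)]
\item \emph{The light intervals have total weight at least $W/3$.} Divide them into at most $1+1/\eta$ families of $\nu_0$-mass at most $2\eta$. Let $(Q_i)$ be the family of largest weight, and set $\psi_i=a_{Q_i}\varphi_{Q_i}$.
\item \emph{The grouped intervals have total weight at least $W/3$.} Let $Q_i$ be a member of least mass in the $i$th group. Set $\psi_i=a_{Q_i}(\varphi_{Q_i}-b\sum_{Q'}\varphi_{Q'})$, where $Q'$ runs over the other $100$ members and $b\le0.17$ is such that $\int\psi_id\mu=0$. Then $\int\psi_i^3d\mu\ge(1-17b^2)\lambda_{Q_i}a_{Q_i}^3$.
\item \emph{The leftover intervals have total weight at least $W/3$.} Let $Q_1$ be a longest one. Summing a geometric series shows that $w_{Q_1}\gtrsim W$. Use the single function $\psi_1=a_{Q_1}(\varphi_{Q_1}-b)$, with $b=\int\varphi_{Q_1}d\nu_0\le17\eta$. Then $\int\psi_1^3d\mu\ge((1-b)^3-17b^2)\lambda_{Q_1}a_{Q_1}^3$.
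\end{enumerate}
In each case $W'=\sum_iw_{Q_i}$ satisfies $\eta W\lesssim W'\le2$, and $\psi_i$ satisfies the hypotheses of Lemma \ref{binary} with $a=a_{Q_i}$ and $\lambda=\lambda_{Q_i}$. So $\gamma(\psi_i)^2\gtrsim w_{Q_i}$.

Let $\rho_\theta=1+\sum\theta_i\psi_i$ with $\theta_i\in\{0,1\}$. Up to an ancillary part, $\{P^\mu_{\rho_\theta}\}$ and $\{G^\mu_{\rho_\theta}\}$ are products of binary experiments. By Lemma \ref{product} their distance is at least $c\sqrt{W'}$, with $c$ independent of $\eta$.

Put $c_\theta=\int(\rho_\theta-1)d\nu_0$ and $f_\theta=\rho_\theta-c_\theta$. Then $|f_\theta-1|\le2\eps$. Up to an additive constant, $f_\theta$ is a combination of the disjointly supported functions $a_Q\varphi_Q$ with coefficients in $[-1,1]$. Hence $f_\theta\in\F^\beta$ for $\eps$ small. In cases (b) and (c), $c_\theta=0$. In case (a), the Cauchy--Schwarz inequality gives
$$\sqrt n\,|c_\theta|\le17\sum_ia_{Q_i}\sqrt{\lambda_{Q_i}}\sqrt{\nu_0(Q_i)}\lesssim\sqrt{\eta W'}.$$
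By Fact \ref{hell}, replacing $\rho_\theta$ by $f_\theta$ thus costs $O(\sqrt{\eta W'})$ in both models. Finally $\nu_0(Q)\le\eta(1\wedge\lambda_Q)$ on $\Q$, so $\|f_\theta-1\|^2\le34\sum_ia_{Q_i}^2\nu_0(Q_i)\lesssim\eta W'$. Apply Lemma \ref{poisson} to the class $\{f_\theta\}$, with $\tilde f=1$. We obtain
$$\Delta_n\ge c\sqrt{W'}-C\sqrt{\eta W'}-Cn^{-1/2},$$
with $c,C$ independent of $\eta$. It remains to take $\eta$ small.
\end{proof}

Step 4. Let $\beta>1/2$. Take a finite subfamily of $\D_n$ of weight at least $S_n/2$ and go through it by decreasing length. Keep an interval if its double does not overlap the double of one already kept. Every rejected $Q'$ lies in $3Q$ for some kept $Q$ with $|Q|\ge|Q'|$, and then $\lambda_{Q'}\le8\lambda_Q$. The intervals rejected on account of $Q$ therefore have total weight at most $24w_Q\sum_{i\ge0}2^{i(1-2\beta)}\lesssim w_Q$. So the kept family has weight $\gtrsim S_n$, and Lemma \ref{disjoint} gives the lower bound.\qed

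\subsection{Proofs of Theorems \ref{general} and \ref{doubling}}
Both rest on Proposition \ref{forest}, applied with an estimated reference measure.

\begin{lemma}\label{local}
Assume (H1). Let $J_1,\dots,J_m$ partition $I$, with $\lambda_j=n\nu_0(J_j)>0$, and let $V_j$ map $J_j$ measurably into an interval of length $2$. To each $f\in\F$ associate a function $f^\circ:I\to[\kappa,M]$. Suppose that in each of $\Pi_{n/2}$ and $\Wh^g_{n/2}$ there is an estimator $\tilde f$, with values in a finite set of functions $I\to[\kappa,M]$, such that $\rho=f^\circ/\tilde f$ satisfies
$$|\rho(x)-1|\le\eps_j,\qquad|\rho(x)-\rho(y)|\le\eps_j|V_j(x)-V_j(y)|\qquad(x,y\in J_j),$$
where $\E_f(\lambda_j\eps_j^2)^3\le C_0$ for all $f$ and $j$. Then, with a constant depending on $\kappa,M,C_0$,
$$\Delta_n\lesssim\omega:=\sqrt n\sup_f\|f-f^\circ\|+\Big(\sum_j\lambda_j^{-1}\Big)^{1/2}.$$
\end{lemma}
\begin{proof}
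Condition on $\tilde f$ and take $d\mu=\frac n2\tilde f\,d\nu_0$. Use the roots $J_j$, and split them by bisecting the range of $V_j$ for a large number of generations. In generation $i$ there are at most $2^i$ nodes, with $|\delta_J|\lesssim2^{-i}\eps_j$ and $s_J\lesssim\lambda_j$. Up to an arbitrarily small term,
$$R(\rho)\lesssim\sum_j\big(\lambda_j^{-1}+\lambda_j\eps_j^4+\eps_j^2(1+\lambda_j\eps_j^2)^2\big),$$
and the right-hand side has expectation $O(\sum\lambda_j^{-1})$. By Proposition \ref{forest} and Fact \ref{hell}, given either estimator we can convert an independent observation of $\Pi_{n/2}$ into one of $\Wh^g_{n/2}$, or conversely, with expected error $O(\omega)$. Hence consecutive models in the list
$$\Pi_{n/2}\otimes\Pi_{n/2},\qquad\Pi_{n/2}\otimes\Wh^g_{n/2},\qquad\Wh^g_{n/2}\otimes\Wh^g_{n/2}$$
are at distance $O(\omega)$: each time, the estimator is computed from the factor that is left unchanged. By sufficiency the first model is equivalent to $\Pi_n$ and the last to $\Wh_n^g$. Finally $\E_f\|\tilde f-f^\circ\|^2\lesssim m/n\le\sum\lambda_j^{-1}$, so Lemma \ref{poisson} applies.
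\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
We may assume that $\lambda=n/m\ge1$ and $nB_m^2(f)\le1$ for all $f$. Then $|\tau_j-\sqrt{\theta_j}|\le\lambda^{-1/2}$. In $\Pi_{n/2}$ estimate $\theta_j$ by $2N_{J_j}/\lambda$. In $\Wh^g_{n/2}$, a multiple of $\int_{J_j}\sqrt g\,dY$ has law $\No(\tau_j,1/(2\lambda))$, and we take its square. In both cases move the estimate to the nearest point $\hat\theta_j$ of a finite $1/n$-net of $[\kappa,M]$. Then $\E_f|\hat\theta_j-\theta_j|^6\lesssim\lambda^{-3}$.

Let $V$ interpolate the points $(x_j^*,j)$ linearly and be constant on either side of $[x_1^*,x_m^*]$. It maps $J_j$ into $[j-1,j+1]$, and $\hat f_m=\sum_i\theta_i(1-|V-i|)_+$. Define $\tilde f$ by the same formula with $\hat\theta_i$. Lemma \ref{local} applies with $f^\circ=\hat f_m$, $V_j=V$ and $\eps_j=C\sum_{|i-j|\le1}|\hat\theta_i-\theta_i|$. Since $\|f-\hat f_m\|\lesssim H_m(f)$ and $\sum\lambda_j^{-1}=m^2/n$, the result follows.
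\end{proof}

\begin{proof}[Proof of Theorem \ref{doubling}]
Only the upper bound for $\beta>1$ is needed. Constants may depend on $D$. Iterating the doubling condition gives $b>0$ such that
\begin{equation}\label{poly}
\nu_0(J')\gtrsim(|J'|/|J|)^b\,\nu_0(J)\qquad\text{for intervals }J'\subset J\subset I.
\end{equation}
Let the $J_j$ be the maximal dyadic subintervals of $I$ with $e(J_j)\le1$. They form a finite partition of $(0,1]$, and $\lambda_j|J_j|^{2\beta}\asymp1$ by \eqref{poly}.

Cut $J_j$ into $2^r$ equal pieces. Starting from a central piece, move to a neighbour more than eight times as heavy for as long as possible. By \eqref{poly} only $O(r)$ such moves can be made inside $J_j$. For a large constant $r$ the walk therefore stops at a balanced piece $Q\subset J_j$. Then $Q\in\D_n$ and $w_Q\gtrsim\lambda_j^{-1}$. Thus $\sum\lambda_j^{-1}\lesssim S_n$.

It remains to verify the hypothesis of Lemma \ref{local} with $f^\circ=f$ and $V_j(x)=x/|J_j|$. Put $\|u\|_j=\sup_{J_j}|u|+|J_j|\sup_{J_j}|u'|$. By Markov's inequality for polynomials and \eqref{poly}, on polynomials of degree less than $\beta$ this norm is uniformly equivalent to that of $L_2(\nu_0(\cdot\,|J_j))$.

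Let $u=f$ in the Poisson model and $u=\sqrt f$ in the Gaussian one. By Taylor's formula and the equivalence of norms, the orthogonal projection of $u$ on these polynomials is within $O(|J_j|^\beta)=O(\lambda_j^{-1/2})$ of $u$ in $\|\cdot\|_j$. The orthonormal polynomials are bounded and $\lambda_j\gtrsim1$. So the unbiased linear estimators of the coefficients have sixth central moments $O(\lambda_j^{-3})$ in both models. This gives an estimator $\hat u$ with $\E_f\|\hat u-u\|_j^6\lesssim\lambda_j^{-3}$.

By the Arzel\`a--Ascoli theorem, the restrictions of $\F^\beta$ to $J_j$ contain a finite $\lambda_j^{-1/2}$-net for $\|\cdot\|_j$. On $J_j$ let $\tilde f$ be the member of the net which, or whose square root, is nearest to $\hat u$. For members of the class,
$$\|f/\tilde f-1\|_j\lesssim\|f-\tilde f\|_j\asymp\big\|f^{1/2}-\tilde f^{1/2}\big\|_j.$$
So the hypothesis holds with $\eps_j=\|f/\tilde f-1\|_j$.
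\end{proof}

\subsection{Proofs of the corollaries}
Constants may now depend on $g$. We write $S_n(\ell)$ for the part of the sum \eqref{Sn} that comes from intervals of length $\ell$.

\begin{proof}[Proof of Corollary \ref{fixed}]
Choose $b>0$ such that $\{b<g<2b\}$ has positive Lebesgue measure. For almost every $x$ in this set and all small dyadic $\ell$, the dyadic interval of length $\ell$ containing $x$ and its two neighbours have masses in $(b\ell,2b\ell)$. This is Lebesgue's differentiation theorem. So for small $\ell$ there are $\gtrsim1/\ell$ balanced intervals of length $\ell$ with mass in that range.

Take the largest dyadic $\ell$ with $2bn\ell^{2\beta+1}\le1$. These intervals then lie in $\D_n$ and have $\lambda_Q\ge1$. Applying Lemma \ref{disjoint} to every other one, we get
$$S_n\gtrsim n^{-\frac{2\beta-1}{2\beta+1}},\qquad\Delta_n^2+\frac1n\gtrsim1\wedge n^{-\frac{2\beta-1}{2\beta+1}}.$$
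The term $1/n$ is thus negligible, here and in Theorem \ref{main}. For $\beta\le1/2$, both $\Delta_n$ and $1\wedge S_n$ have order one. For $\beta>1/2$, apply Theorems \ref{main} and \ref{doubling}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tails}]
We first show that \eqref{T} holds if and only if there are finitely many balanced intervals of each length. By symmetry it is enough to consider the right tail $\bar F(x)=\nu_0((x,\infty))$. Under \eqref{T}, if $Q=(x,x+\ell]$ has positive mass and $x$ is large, then
$$\nu_0(Q^-)=\bar F(x-\ell)-\bar F(x)>8\bar F(x)\ge8\nu_0(Q).$$
Conversely, suppose that far to the right no interval of length $\ell$ is balanced. There, an inequality $\nu_0(Q^+)>8\nu_0(Q)$ would propagate to the right and make the total mass infinite. Hence $\nu_0(Q)\le\nu_0(Q^-)/8$, and $\bar F(x+\ell)\le\bar F(x)/8$ for large multiples $x$ of $\ell$. So $\limsup\bar F(x+t)/\bar F(x)\le8^{2-t/\ell}$, and we let $\ell\to0$.

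The condition $\beta>1/2$ is necessary by Corollary \ref{fixed}. If \eqref{T} fails, there are balanced intervals $Q$ of a fixed length $\ell$ whose masses tend to zero. For $n=\lfloor1/\nu_0(Q)\rfloor$ we have $Q\in\D_n$ and $w_Q\ge\ell^{2\beta}/2$. Theorem \ref{main} gives $\limsup\Delta_n>0$.

For sufficiency we may assume $\beta\le1$, since $\F^\beta\subset\F^1$ otherwise. For fixed $\ell$, the finitely many balanced intervals of length $\ell$ eventually leave $\D_n$, so $S_n(\ell)=0$ for $n$ large. By monotonicity and \eqref{T}, for large $x$,
$$g(x+2)\le\bar F(x+1)\le\tfrac12\big(\bar F(x)-\bar F(x+1)\big)\le g(x)/2.$$
The dyadic intervals of length $\ell$ in each tail thus fall into $2/\ell$ sequences along which $\lambda_Q$ is at least halved at every step. Only terms with $\lambda_Q\le\ell^{-2\beta}$ enter $S_n(\ell)$. Hence $S_n(\ell)\lesssim\ell^{2\beta-1}\ln(2/\ell)$, uniformly in $n$. By dominated convergence $S_n\to0$, and Theorem \ref{main} concludes.
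\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
By Corollary \ref{fixed} it suffices to evaluate $S_n$, the weight in (b) being doubling.

(a) Let $h=(\ln n)^{-(p-1)/p}$. We always have $S_n(\ell)\lesssim\ell^{2\beta-1}\ln n$, so the lengths $\ell\le n^{-1/8}$ are negligible. Let $Q$ have length $\ell>n^{-1/8}$ and lie at distance $x$ from the origin. For $Q$ to be balanced it is necessary that $\ell(1+x)^{p-1}\le C$ and sufficient that $\ell(1+x)^{p-1}\le c$. Under either condition $\lambda_Q\asymp n\ell e^{-x^p}$. So $Q\in\D_n$ forces $x^p\ge\frac12\ln n$, and then $\ell\lesssim h$.

The region $x^p>2\ln n$ has $n\nu_0$-mass $O(1/n)$ and is negligible. In the remaining region, $x^p$ increases by one over a distance of order $h$. Thus $O((h/\ell)\ln(1/\ell))$ intervals have $1\le\lambda_Q\le\ell^{-2\beta}$, and the $\lambda_Q$ below $1$ add up to $O(h/\ell)$. This gives $S_n(\ell)\lesssim h\ell^{2\beta-1}\ln(1/\ell)$. The count is sharp when $\ell$ is of order $h$ and small enough for all these intervals to be balanced. Hence $S_n\asymp h^{2\beta}\ln(1/h)$.

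(b) The interval $Q=((k-1)\ell,k\ell]$, $1\le k\le1/\ell$, has $\nu_0(Q)\asymp\ell^{1+\alpha}k^\alpha$. It is balanced as soon as $k$ exceeds a constant. Put $\ell_0=n^{-1/(2\beta+1)}$. The lengths $\ell\lesssim\ell_0$ contribute an amount of order $\ell_0^{2\beta-1}$, and for $\alpha\le0$ no other length contributes.

For $\alpha>0$ put $\ell_1=n^{-1/(2\beta+1+\alpha)}$ and $k_\ell=(\ell_1/\ell)^{(2\beta+1+\alpha)/\alpha}$, so that $e(Q)\asymp(k/k_\ell)^\alpha$. Then $S_n(\ell)=0$ for $\ell>C\ell_1$, and $S_n(\ell)\lesssim\ell^{2\beta}k_\ell$ always. The reverse inequality holds for $\ell_0\le\ell\le c\ell_1$. The exponent of $\ell$ in $\ell^{2\beta}k_\ell$ is $2\beta-1-(2\beta+1)/\alpha$, which has the sign of $\alpha-\alpha_*$. Summing over $\ell$ gives the orders $\ell_0^{2\beta-1}$, $\ell_0^{2\beta-1}\ln n$ and $\ell_1^{2\beta}$ in the three cases.
\end{proof}

\appendix
\section{Background}
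\subsection{Comparison of experiments}
For experiments $\mathscr E=\{P_\theta\}$ and $\mathscr E'=\{P'_\theta\}$ with a common parameter set, the deficiency is $\delta(\mathscr E,\mathscr E')=\inf_K\sup_\theta\|KP_\theta-P'_\theta\|_{TV}$. The infimum is over transitions, which include Markov kernels, and $\|\cdot\|_{TV}$ is half the $L_1$ distance. The Le Cam distance $\Delta$ is the larger of the two deficiencies. It does not increase when the parameter set is restricted. The following is a form of the randomization criterion \cite{lecam,torg}.

\begin{property}\label{bayes}
The deficiency $\delta(\mathscr E,\mathscr E')$ is the supremum of the Bayes risk in $\mathscr E$ minus the Bayes risk in $\mathscr E'$, over finitely supported priors, finite decision spaces and losses with values in $[0,1]$.
\end{property}

The Hellinger distance between laws with densities $p,q$ is given by $H^2=\int(\sqrt p-\sqrt q)^2$. It dominates the total variation distance. The next fact is standard.

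\begin{fact}\label{hell}
Two Gaussian shifts with unit noise, whose means are at distance $s$, have $H^2=2(1-e^{-s^2/8})$. Both $H(P^\mu_\rho,P^\mu_{\rho'})$ and $H(G^\mu_\rho,G^\mu_{\rho'})$ are at most $\|\sqrt\rho-\sqrt{\rho'}\|_{L_2(\mu)}$.
\end{fact}

Chain rules of the following type are known; see for example \cite{jayram}. We include a short proof.

\begin{fact}\label{chain}
Let $P,P'$ have densities on $\R^d$. Let $H_i$ be the Hellinger distance between their conditional laws of the $i$th coordinate given the preceding ones. Then $\|P-P'\|_{TV}^2\le8\sum_i\E_PH_i^2$.
\end{fact}
\begin{proof}
Let $X_k$ be the square root of the likelihood ratio of $P'$ to $P$ for the first $k$ coordinates, with $X_0=1$. Let $\tau$ be the first $k$ with $X_k\ge2$, or $d$ if there is none. Under $P$ the sequence $X_k^2$ is a supermartingale, and $X_i$ has conditional mean $X_{i-1}(1-H_i^2/2)$. Hence
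$$\E_P(1-X_\tau)^2\le2(1-\E_PX_\tau)=\sum_i\E_P\big[\I\{i\le\tau\}X_{i-1}H_i^2\big]\le2\sum_i\E_PH_i^2.$$
Finally $\|P-P'\|_{TV}=\E_P(1-X_d^2)_+\le2\E_P|1-X_\tau|$.
\end{proof}

\subsection{Normal approximation of counts}
We use two published results.

\begin{theorem}[\cite{BCLZ}, Theorem 4]\label{root}
Let $N$ be Poisson with mean $\lambda>0$ and let $U$ be independent and uniform on $[-\frac12,\frac12)$. The law of $Z=2\sgn(N+U)\sqrt{|N+U|}$ is at squared Hellinger distance at most $C/\lambda$ from $\No(2\sqrt\lambda,1)$, with $C$ absolute.
\end{theorem}

\begin{theorem}[\cite{ZS}]\label{zs}
Let $F$ be the distribution function of $\Bin(N,p)$, where $0<p=1-q<1$, and let
$$\zeta(x)=\sgn(x-Np)\Big(2x\ln\frac x{Np}+2(N-x)\ln\frac{N-x}{Nq}\Big)^{1/2}.$$
Then $F(k-1)\le\Phi(\zeta(k))\le F(k)$ for all integers $0<k<N$.
\end{theorem}

From the second we derive a bound that is uniform in $p$. For $p=1/2$, see \cite[Theorem 5]{BCLZ}.

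\begin{lemma}\label{binomial}
With this notation let $\sigma^2=Npq$. Let $B\sim\Bin(N,pe^t/(q+pe^t))$ with $|t|\le t_0$, let $U$ be independent and uniform on $(0,1)$, and set $Z=\Phi^{-1}((1-U)F(B-1)+UF(B))$. Then $B$ is a function of $Z$, $N$ and $p$, and
$$H^2\big(\mathcal L(Z),\No(t\sigma,1)\big)\le C_{t_0}\,t^2(1\wedge\sigma^2)(1+t^2\sigma^2)^2.$$
\end{lemma}
\begin{proof}
We have $B=X(Z)$, where $X(z)=\min\{k:F(k)\ge\Phi(z)\}$. The density of $Z$ with respect to $\No(0,1)$ is the binomial likelihood ratio at $X(z)$. Expanding the cumulant function, we write it as
\begin{equation}\label{dens}
\exp\big(t(X(z)-Np)-t^2\sigma^2/2+O(|t|^3\sigma^2)\big).
\end{equation}
In particular $H(\mathcal L(Z),\No(0,1))$ equals the Hellinger distance between the two binomial laws, which is $O(|t|\sigma)$. The triangle inequality settles the case $\sigma\le1$.

Let $\sigma>1$. We show that, with an absolute constant,
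\begin{equation}\label{tus}
|X(z)-Np-\sigma z|\le C(1+z^2),\qquad z\in\R.
\end{equation}
For $|y|\le\sigma^2/2$, the second derivative of $\zeta^2/2$ at $Np+y$ is $\sigma^{-2}(1+O(|y|/\sigma^2))$. Hence $\sigma\zeta(Np+y)=y+O(y^2/\sigma^2)$. Let $k_\pm$ be integers nearest to $Np+\sigma z\pm C_1(1+z^2)$. If $1+|z|\le c\sigma$, with $c$ small in terms of $C_1$, then $|k_\pm-Np|\le2\sigma(1+|z|)\le\sigma^2/2$. For a large absolute $C_1$ we get $\zeta(k_-)<z<\zeta(k_+)$, and Theorem \ref{zs} gives $k_-\le X(z)\le k_+$.

If $1+|z|>c\sigma$, note that both tails of $\Bin(N,p)$ at $X(z)$, with that point included, have probability at least $\Phi(-|z|)\ge e^{-C(1+z^2)}$. Bernstein's inequality gives $|X(z)-Np|\lesssim\sigma(1+|z|)+1+z^2$, and \eqref{tus} follows again.

Let $\Lambda$ be the log-likelihood ratio of $\mathcal L(Z)$ to $\No(t\sigma,1)$, evaluated at $t\sigma+\xi$ with $\xi$ standard normal. By \eqref{dens} and \eqref{tus}, $|\Lambda|\lesssim v(1+\xi^2)$, where $v=|t|(1+t^2\sigma^2)$. If $v$ is below a small constant, then $H^2=\E(e^{\Lambda/2}-1)^2\le\E\Lambda^2e^{|\Lambda|}\lesssim v^2$. Otherwise $H^2\le2\lesssim v^2$.
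\end{proof}

\begin{thebibliography}{99}
\bibitem{BCLZ} L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.} 32 (2004), 2074--2097.
\bibitem{BZ} L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26 (1998), 279--287.
\bibitem{carter} A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.} 30 (2002), 708--730.
\bibitem{GS} M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. \emph{J. Fourier Anal. Appl.} 3 (1997), 457--474.
\bibitem{jayram} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In \emph{APPROX--RANDOM 2009}, Springer, 562--573.
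\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975), 111--131.
\bibitem{lecam} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{LZ} M. G. Low and H. H. Zhou. A complement to Le Cam's theorem. \emph{Ann. Statist.} 35 (2007), 1146--1165.
\bibitem{M15} E. Mariucci. Asymptotic equivalence for density estimation and Gaussian white noise: an extension. arXiv:1503.05019, 2015.
\bibitem{N96} M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24 (1996), 2399--2430.
\bibitem{ouimet} F. Ouimet. A precise local limit theorem for the multinomial distribution and some applications. \emph{J. Statist. Plann. Inference} 215 (2021), 218--233.
\bibitem{RS18} K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1 (2018), 101--170.
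\bibitem{RS19} K. Ray and J. Schmidt-Hieber. Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55 (2019), 2195--2208.
\bibitem{tolsa} X. Tolsa. BMO, $H^1$, and Calder\'on--Zygmund operators for non doubling measures. \emph{Math. Ann.} 319 (2001), 89--149.
\bibitem{torg} E. Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem{ZS} A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.} 57 (2013), 539--544; arXiv:1207.3838.
\end{thebibliography}
\end{document}
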